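# Cauchy Relations at All Strains: A Converse Theorem for Bravais Crystals and the Reach of the Simplified DPK Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bravais crystal bound by a pair potential obeys the Cauchy relations at every strain. This paper proves the converse in three dimensions. A smooth stored energy that is independent of the lattice basis and obeys these relations at all strains is an Ewald sum of pair interactions. No growth condition is needed. If the energy is merely continuous, but decays locally uniformly like $\lambda^{-\sigma}$, $\sigma>3$, under dilation by $\lambda$, it is the lattice sum of a unique and explicit pair potential. Both statements fail in two dimensions. We also show that, on convex sets of strains, the Cauchy relations describe exactly which symmetric hyperelastic stresses the simplified DPK network can approximate. For affinely deformed crystals of finite range, including alloys, we prove a stable form of the converse and characterize three-body interactions by one third-order identity.

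**AMS subject classifications:** 74B20, 74A25, 41A30, 11F30, 68T07

**Key words:** Cauchy relations, Cauchy-Born rule, Piola-Kirchhoff stress, Ewald summation, neural networks.

---

## 1 Introduction

The Cauchy-Born rule turns an interatomic potential into a constitutive relation. Its oldest consequence goes back to Cauchy: central pair forces on a Bravais lattice make the elasticity tensor symmetric in all four indices [2]. Violation of these *Cauchy relations* is the standard evidence for many-body forces. Their validity at one state proves little, since many-body effects may cancel there [3]. A pair potential, however, obeys them at every strain, and one may ask whether any other crystal energy does.

The same question arises in the learning of constitutive relations. Hu, Yang and Yuan [1] proposed a network, DPK, for the first Piola-Kirchhoff (PK) stress. Their approximation theorem concerns a version whose cost grows factorially. The simplified version that they train sums one scalar function over trainable *virtual atoms*, which are expected to absorb the interactions of the real crystal. Virtual atoms may lie anywhere and be arbitrarily numerous, so this seems to offer far more freedom than a pair potential on the real lattice.

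Several earlier results are related. Bellido, Cueto and Mora-Corral [4] characterized the *isotropic* energies that are averages of bond energies by a mean value identity. Evgrafov and Pedregal [5] discuss the expressiveness of higher interaction orders, and Schneider [6] gives obstructions for polyconvex networks. Lattice inversion [7] extracts a pair potential from a cohesive energy curve, but presupposes the pair form. Mathematically, the closest results concern automorphic forms in minimal representations, which are determined by a few degenerate Fourier coefficients [8, 9]. Those forms are eigenfunctions of moderate growth, and a stored energy need have neither property.

In this article we combine the Cauchy relations with invariance under all changes of lattice basis, and find all smooth solutions. To our knowledge this converse is new. The main contributions are the following.

- On a convex set of strains, a symmetric hyperelastic stress is a limit of simplified DPK stresses if and only if the Cauchy relations hold there (Theorem 2.1).
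- In three dimensions, every smooth lattice-invariant energy obeying these relations at all strains is an Ewald sum (Theorem 2.2). Under a decay condition it comes from a unique pair potential (Theorem 2.3).
- For finite-range crystals, differential identities decide whether two-body or three-body terms reproduce the energy (Theorem 2.4). The error of an explicit pair model on a compact set is at most a constant times the error of any simplified DPK on a larger compact set (Theorem 2.5).

Section 2 presents the theorems. Section 3 applies them to $\alpha$-Fe and NiAl, and Section 4 concludes. Theorems 2.2 and 2.3 are proved in the Appendix.

## 2 Pair interactions and the PK stress

Let $\mathcal P$ be the cone of positive definite $3\times3$ matrices. For a deformation gradient $F$ put
$$C=F^TF,\qquad C[w]=w^TCw=|Fw|^2,\qquad v=\sqrt{\det C}.$$
Let $\partial_{ij}$ be the derivative in the direction $\frac12(e_i\otimes e_j+e_j\otimes e_i)$, and let $\partial=(\partial_{ij})$. A frame-indifferent energy $W(C)$ has PK stress
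$$P(F)=2F\,\partial W(C).\tag{2.1}$$
The Cauchy relations are the equations
$$\partial_{ij}\partial_{kl}W=\partial_{ik}\partial_{jl}W\quad\text{for all } i,j,k,l,\tag{2.2}$$
understood in distributions if $W$ is not smooth. They say that the $2\times2$ minors of $\partial$ annihilate $W$. Every continuous function of a single $C[w]$ is a solution.

Linear changes of reference coordinates preserve (2.2), so we take the reference lattice to be $\mathbb Z^3$. The energy of a Bravais crystal depends only on the deformed lattice. It is therefore *lattice-invariant* [10]:
$$W(M^TCM)=W(C)\quad\text{for all } M\in GL_3(\mathbb Z).\tag{2.3}$$
The point group $G_p$ is a finite subgroup of $GL_3(\mathbb Z)$.

### 2.1 What the simplified DPK can approximate

**Definition 2.1** (Simplified DPK [1]). *For a finite $G_p$-invariant set $\{\tilde w_i\}\subset\mathbb R^3$ and a scalar ReLU network $\tilde g$, put*
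$$P_\theta(F)=F\sum_i\tilde g(|F\tilde w_i|)\,\tilde w_i\otimes\tilde w_i.\tag{2.4}$$

This is the stress of $W_\theta=\sum_i\gamma(C[\tilde w_i])$, where $2\gamma'(r^2)=\tilde g(r)$.

**Theorem 2.1** (Approximation by simplified DPK). *Let $\mathcal U\subset\mathcal P$ be open, convex and $G_p$-invariant, and let $W\in C^1(\mathcal U)$ be $G_p$-invariant. Its stress can be approximated by stresses (2.4), uniformly for $C$ in each compact subset of $\mathcal U$, if and only if (2.2) holds in $\mathcal U$.*

*Proof.* Each $W_\theta$ solves (2.2). These equations involve only $\partial W$, so they survive locally uniform convergence of the stress. This proves necessity, on any open set.

Conversely, let $K\subset\mathcal U$ be compact. We may take it convex and invariant, and by mollification we may take $W$ smooth near $K$. The Malgrange-Ehrenpreis approximation theorem [11, §7.6] states that, on a convex open set, sums of exponential-polynomial solutions of a constant-coefficient system are dense among its smooth solutions. Such solutions are entire. Since the operators in (2.2) are homogeneous, their homogeneous Taylor components are again solutions. Hence polynomial solutions approximate $W$ in $C^1(K)$.

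For a homogeneous polynomial solution $Q$ of degree $k$, the tensor $\partial_{i_1j_1}\cdots\partial_{i_kj_k}Q$ is symmetric in all $2k$ indices. It is thus a combination of tensors $w^{\otimes2k}$, and $Q$ is a combination of the powers $C[w]^k$. (This is the usual argument for ridge functions [12].) After averaging over $G_p$, we have approximated $W$, up to a constant, by a finite sum
$$\sum_\nu c_\nu\sum_{w\in O_\nu}C[w]^{k_\nu},$$
where the $O_\nu$ are nonzero orbits.

Rescale the orbits, adjusting $c_\nu$, so that the lengths $|Fw|$ with $w\in O_\nu$ and $C\in K$ lie in disjoint compact intervals $I_\nu$. It remains to choose one network $\tilde g$ that approximates $2k_\nu c_\nu r^{2k_\nu-2}$ on each $I_\nu$. $\square$

### 2.2 The converse of Cauchy's theorem

Let $\mathcal R$ be the space of smooth functions on $(0,\infty)$ which, with all derivatives, decay faster than every power at infinity. Nothing is required at $0$. Define
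$$S_\phi(C)=\frac12\sum_{z\in\mathbb Z^3\setminus0}\phi(C[z]),\qquad W^*(C)=v^{-1}W(C^{-1}).\tag{2.5}$$
Thus $S_\phi$ is the energy of the pair potential $r\mapsto\phi(r^2)$, and $S_\psi^*$ is a sum over the reciprocal lattice. Ewald's method [13] writes the energy of a long-range pair interaction as a sum of two such terms, a self-energy $\alpha$ and a background term $\beta/v$.

For a function of the volume, direct differentiation gives, with $E=C^{-1}$,
$$(\partial_{ij}\partial_{kl}-\partial_{ik}\partial_{jl})\,U(v)=\tfrac14(v^2U')'\,(E_{ij}E_{kl}-E_{ik}E_{jl}).\tag{2.6}$$
So $U(v)$ solves (2.2) exactly when $U=\alpha+\beta/v$.

**Theorem 2.2** (Classification). *A function $W\in C^\infty(\mathcal P)$ satisfies (2.2) and (2.3) if and only if*
$$W=\alpha+\frac\beta v+S_\phi+S^*_\psi\tag{2.7}$$
*for some $\alpha,\beta\in\mathbb R$ and $\phi,\psi\in\mathcal R$.*

*The representation is unique up to Poisson summation. That is, (2.7) vanishes identically if and only if $f(x)=\phi(|x|^2)$ extends to a Schwartz function on $\mathbb R^3$ and*
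$$\psi(|\xi|^2)=-\hat f(\xi),\qquad 2\alpha=f(0),\qquad 2\beta=-\hat f(0).$$

If the energy vanishes fast enough when the atoms are pulled apart, only the pair potential remains, and smoothness can be dropped.

**Theorem 2.3** (Recovery of the pair potential). *Let $W$ be continuous on $\mathcal P$ and satisfy (2.3). Suppose that for some $\sigma>3$*
$$W(\lambda^2C)=O(\lambda^{-\sigma})\quad\text{as }\lambda\to\infty,\text{ locally uniformly in }C.\tag{2.8}$$
*Then (2.2) holds in $\mathcal P$ if and only if $W=S_\phi$ for a continuous $\phi$ with $\phi(q)=O(q^{-\sigma/2})$ at infinity. This $\phi$ is unique, and*
$$\phi(q)=\sum_{j\ge0}\sum_{k\ge1}2^j\mu(k)\,h(4^jk^2q),\qquad h(q)=\int_{[0,1]^2}\big[W(qC_{\mathbf x,1})-2W(qC_{\mathbf x,4})\big]\,d\mathbf x,\tag{2.9}$$
*where $\mu$ is the Möbius function and $C_{\mathbf x,t}[w]=t(w_1+x_1w_2+x_2w_3)^2+w_2^2+w_3^2$.*

Neither theorem assumes that $W$ comes from an atomistic model. Together with Theorem 2.1, the second one settles what virtual atoms can do for these energies.

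**Corollary 2.1** (Virtual and real atoms). *Let $W\in C^1(\mathcal P)$ satisfy (2.3) and (2.8). Its stress can be approximated by simplified DPK on every compact set if and only if $W$ is the energy of a pair potential on the real lattice. If $W$ is real analytic, approximability on one nonempty open set already forces this.*

*Proof.* Combine Theorems 2.1 and 2.3. For analytic $W$, (2.2) extends from an open set to $\mathcal P$. $\square$

We can also characterize the classical model of a simple metal, a pair interaction plus a volume energy [14]. The criterion is that the Cauchy discrepancy be isotropic in each deformed state.

**Corollary 2.2** (Isotropic discrepancy). *A smooth lattice-invariant $W$ has the form $U(v)+S_\phi+S_\psi^*$ with $\phi,\psi\in\mathcal R$ if and only if, for some scalar function $\kappa$ on $\mathcal P$,*
$$(\partial_{ij}\partial_{kl}-\partial_{ik}\partial_{jl})W=\kappa\,(E_{ij}E_{kl}-E_{ik}E_{jl}).\tag{2.10}$$

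*Proof.* Necessity follows from (2.6). Conversely, (2.10) says that $\operatorname{cof}(\partial)W=\nu C$ with $\nu=\kappa/v^2$. Multiplying by the matrix $\partial$ gives
$$(\partial\nu)C+2\nu I=(\det(\partial)W)\,I.$$
Hence $\partial\nu$ is parallel to $C^{-1}$, and so to $\partial v$. The level sets of $v$ are connected, so $\kappa$ depends only on $v$. Solve $(v^2U')'=4\kappa$ and apply Theorem 2.2 to $W-U(v)$. $\square$

**Remark 2.1** (Failure in two dimensions). In the plane write $C[w]=a(w_1+xw_2)^2+bw_2^2$ and $y=\sqrt{b/a}$. The single Cauchy relation is the wave equation
$$\big(\partial_v^2+2v^{-1}\partial_v-v^{-2}\Delta\big)W=0,\qquad \Delta=y^2(\partial_x^2+\partial_y^2).$$
For $s>1$, the real part of Niebur's Poincaré series [15] is a modular-invariant function $u$, even in $x$, with $\Delta u=s(s-1)u$ and
$$u=\sqrt y\,I_{s-1/2}(2\pi y)\cos2\pi x+O(1)\quad\text{as }y\to\infty.$$
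So $W=v^{-s}u$ is a smooth lattice-invariant solution that satisfies (2.8) with $\sigma=2s$.

For $a=1$ and $b\to\infty$, the difference $W|_{x=0}-W|_{x=1/2}$ is unbounded. For a pair sum or an Ewald sum it tends to zero. Indeed, the direct terms that depend on $x$ disappear, and the reciprocal ones form Riemann sums whose limits do not depend on $x$. Thus both theorems fail in the plane.

### 2.3 Finite range: body order and stability

Now let the crystal be a finite union of translates of $\mathbb Z^3$, possibly of different species, with all atoms following $x=FX$ as in [1]. We say that it has *range $R$* if $W$ is the sum of the site energies in one cell, and each site energy is determined by the cluster of atoms at distance less than $R$, up to isometry. Embedded atom potentials with a cutoff are examples. A bond $b=X_j-X_i$ is *short* if $C[b]<R^2$.

For a subspace $L\subseteq\mathbb R^3$, let $W_L$ be the energy obtained when every atom ignores its bonds outside $L$. It depends only on $C|_L$, and $W_{\mathbb R^3}=W$. If $\Pi\ge0$ has kernel $L$, then locally $W_L(C)=W(C+t\Pi)$ for a large fixed $t$. Hence $W_L$ inherits the regularity of $W$ and every constant-coefficient equation that $W$ satisfies.

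Define $V_L$ by induction on $\dim L$ through
$$W_L=\sum_{L'\subseteq L}V_{L'}.\tag{2.11}$$
Then *$V_L(C)=0$ unless $L$ is spanned by short bonds issuing from one atom*, so these sums are locally finite. By linearity it suffices to check this for one site. If its short bonds in $L$ span $L_0\subsetneq L$, induction gives
$$\sum_{L'\subsetneq L}V_{L'}=\sum_{L'\subseteq L_0}V_{L'}=W_{L_0}=W_L.$$

**Theorem 2.4** (Body order). *Let $W$ be continuous and of finite range, and let $k\in\{1,2\}$. The following are equivalent.*

*(a) All minors of order $k+1$ of $\partial$ annihilate $W$ in $\mathcal P$.*

*(b) $V_L=0$ whenever $\dim L>k$.*

*(c) $W$ is a locally finite sum of continuous functions, each depending on the mutual distances of at most $k+1$ atoms.*

*For a Bravais lattice of identical atoms, (c) can then be realized by a constant, one pair potential and, if $k=2$, one three-body potential on non-collinear triples, both of finite range.*

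*Proof.* A function of $C|_L$ is annihilated by all minors of order greater than $\dim L$, as one sees in a basis adapted to $L$. So (c) implies (a). The support property of $V_L$ shows that (b) implies (c).

Assume (a), let $m=\dim L>k$, and regard $V_L$ as a function of the $m\times m$ matrix $D=C|_L$. The operator $\det(\partial_D)$ annihilates $W_L$ and each $V_{L'}$ with $L'\subsetneq L$, hence also $V_L$. On a set $\{D>\epsilon I\}$ only finitely many bonds can be short, and a basis of short bonds bounds $D$. So $V_L$ has bounded support in this set.

For smooth compactly supported $V$ we have Gårding's formula [16]
$$V(D)=\pi^{-m}\int_{\mathbb R^{m\times2}}[\det(-\partial_D)V](D+YY^T)\,dY.\tag{2.12}$$
To check it, write $V$ as a superposition of functions $e^{-\operatorname{tr}ZD}$ with $\operatorname{Re}Z=I$, and use $\int e^{-\operatorname{tr}ZYY^T}dY=\pi^m/\det Z$. The formula involves $V$ only near the set of matrices $\ge D$. It therefore applies to mollifications of $V_L$, and gives $V_L=0$.

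For a Bravais lattice, $V_L=V(\Lambda)$ depends only on the isometry class of $\Lambda=F(L\cap\mathbb Z^3)$, and vanishes for large covolume. By descending recursion in the covolume, write $V(\Lambda)=\sum V'(\Lambda')$, summed over all sublattices of finite index. Then $V'$ is continuous, and vanishes unless the lattice has $\dim L$ independent vectors shorter than $R$.

In rank one, $V'$ is the pair potential. In rank two, a lattice in the support of $V'$ has a basis of vectors of length at most $R$, so it is generated by a triangle with sides at most $2R$. Divide $V'(\Lambda)$ among the triangles generating $\Lambda$, counted modulo translation, in proportion to $(3R-\text{longest side})_+$. This is the three-body potential. $\square$

For $k=2$, condition (a) is the single equation $\det(\partial)W=0$. At a cubic state it reads $c_{123}+2c_{456}=3c_{144}$ in terms of the third-order elastic constants. By (2.11), four-body terms always suffice.

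The case $k=1$ is stable. Put $W^{\rm pair}=\sum_{\dim L\le1}V_L$. By (2.1), the norms below measure root mean square errors of the stress.

**Theorem 2.5** (Stability). *Let $W\in C^1(\mathcal P)$ have range $R$. For each compact $K\subset\mathcal P$ there are a compact $K'\subset\mathcal P$ and a constant $c$, depending only on $K$, $R$ and the reference positions, such that every simplified DPK, of any size, satisfies*
$$\|\partial W-\partial W^{\rm pair}\|_{L^2(K)}\le c\,\|\partial W-\partial W_\theta\|_{L^2(K')}.\tag{2.13}$$

*Proof.* Let $K_1\subset\mathcal P$ be a compact neighborhood of $K$. Only finitely many bonds are short somewhere on $K_1+\overline{\mathcal P}$. Choose a real basis in which $e_3$ lies in no plane spanned by two of them. Put
$$\mathcal C=\{D\ge0: De_3=0\},\qquad t=(C_{11}+C_{22})/2.$$

On $K_1+\mathcal C$ the entry $C_{33}$ is bounded. If two independent bonds are short there, they form a basis with $e_3$, so $t$ is bounded. Hence, for a large $T>\max_{K_1}t$, we have $\partial W=\partial W^{\rm pair}$ on a compact neighborhood $N$ of $(K+\mathcal C)\cap\{T\le t\le T+1\}$.

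Each entry $u$ of $\partial W_\theta-\partial W^{\rm pair}$ solves $\Box u=0$, where $\Box=4(\partial_{11}\partial_{22}-\partial_{12}^2)$. With the third column of $C$ fixed, this is the wave equation in two space dimensions, with time $t$ and forward cone $\mathcal C$. To estimate $u$ we may assume, by mollification, that it is smooth. Let $\chi(t)$ be smooth, equal to $1$ for $t\le T$ and to $0$ for $t\ge T+1$. Then $\Box(\chi u)=2\partial_t(\chi'u)-\chi''u$. With the advanced fundamental solution $\Phi$, finite propagation speed gives
$$u=2\,\partial_t\Phi*(\chi'u1_N)-\Phi*(\chi''u1_N)\quad\text{on }K.$$

Both convolutions are bounded on $L^2$ of a finite time strip, because their multipliers are $\cos t|\xi|$ and $\sin(t|\xi|)/|\xi|$ up to sign. Integrating over the third column yields $\|u\|_{L^2(K)}\le c\|u\|_{L^2(N)}$. On $N$, $u$ is an entry of $\partial W_\theta-\partial W$. The triangle inequality gives (2.13) with $K'=K\cup N$. $\square$

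The set $K'$ contains strongly stretched states. Theorem 2.5 thus concerns networks that are accurate over a wide range of deformations.

## 3 Examples

We apply the results to the two materials studied in [1]. The statements hold for all network parameters, so no training is involved.

### 3.1 An error floor for $\alpha$-Fe

In cubic axes, the data in [1] have $F=I+a_{11}e_1\otimes e_1+a_{12}e_1\otimes e_2$, with $(a_{11},a_{12})\in Q=[-\rho,\rho]^2$ and $\rho=0.1$. The length $|Fw|$ depends on these parameters only through $a_{11}w_1+a_{12}w_2$. Hence
$$\delta(P)=\frac{\partial P_{22}}{\partial a_{11}}-\frac{\partial P_{21}}{\partial a_{12}}$$
vanishes weakly for every stress (2.4). For a $C^2$ cubic energy it equals $c_{12}-c_{44}$ at the origin. Integrating by parts against $\vartheta=\rho-\max(|a_{11}|,|a_{12}|)$ gives
$$\frac1{|Q|}\int_Q\big(|(P-P_\theta)_{22}|+|(P-P_\theta)_{21}|\big)\ \ge\ \frac1{|Q|}\Big|\int_Q\vartheta\,\delta(P)\Big|=\frac\rho3|c_{12}-c_{44}|+o(\rho).\tag{3.1}$$

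For iron at low temperature, $c_{12}-c_{44}\approx16$ GPa [17]. At $\rho=0.1$ the leading term is then about $3\times10^{-3}$ eV/Å$^3$. This figure is only indicative, since it uses measured constants and omits the remainder. The components $P_{11}$ and $P_{12}$ plotted in [1] do not enter (3.1).

### 3.2 The pair model for NiAl

In the B2 structure, Ni occupies $\mathbb Z^3$ and Al occupies $\mathbb Z^3+(\frac12,\frac12,\frac12)$. Take any finite-range potential with $W\in C^1$, and let $L=\mathbb Rz$ with $z$ primitive. If some entry of $z$ is even, the chains parallel to $L$ are pure, and $V_L=f_1(C[z])$. If all entries are odd, the chains alternate, and $V_L=f_2(C[z])$.

The functions $f_1,f_2$ do not depend on $z$ and vanish for large arguments. Descending recursion therefore solves
$$2\sum_{k\ge1}\phi(k^2q)=f_1(q),\qquad 2\sum_{k\ge1\text{ odd}}\phi_{\rm NiAl}(k^2q/4)=f_2(q)-f_1(q).$$
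Up to a constant, $W^{\rm pair}$ is the energy of the ordinary pair potentials $\phi_{\rm NiNi}=\phi_{\rm AlAl}=\phi$ and $\phi_{\rm NiAl}$. If some simplified DPK has stress error $\epsilon$ on $K'$, then by Theorem 2.5 these potentials have error at most $c\epsilon$ on $K$.

## 4 Conclusions

For three-dimensional Bravais crystals, the Cauchy relations at all strains characterize pair interactions: in Ewald form for smooth energies, and as ordinary potentials under the decay condition (2.8). The same relations delimit the simplified DPK. The obstruction does not apply to the full DPK, which couples different virtual atoms. All our statements concern homogeneous deformations, and the recovered potential need not reproduce phonons or defects. Alloys with infinite-range forces or relaxed internal shifts are not covered.

## Appendix

We first expand $W$ in Fourier series in two ways, by sliding rows and by sliding planes of atoms. Comparing the expansions reduces all nonconstant coefficients to one kernel. We then split this kernel into a direct and a reciprocal part.

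Write $e(t)=e^{2\pi it}$. Let $\mathcal E$ be the Fréchet space of smooth solutions of (2.2) and (2.3).

**Lemma A.1.** *A linear differential operator of order at most two that annihilates all $G_w=e^{-\pi C[w]}$, $w\in\mathbb R^3$, annihilates every smooth solution of (2.2). Moreover, $W\mapsto W^*$ is an involution of $\mathcal E$.*

*Proof.* At a fixed point, the hypothesis says that a polynomial in $w$ vanishes. Its terms of degrees $0$, $2$ and $4$ show that the operator has no part of order $0$ or $1$, and that its second-order part annihilates totally symmetric tensors. This is the first claim.

The function $G_w^*=\int G_x\,e(x\cdot w)\,dx$ solves (2.2). The Cauchy relations for $W^*$ are second-order equations for $W$, so the first claim applies to them. Lattice invariance of $W^*$ and the identity $W^{**}=W$ are immediate. $\square$

Call $f\in\mathcal R$ *regular* if it extends smoothly to $[0,\infty)$. Fix a smooth $\chi$ with $\chi(q)=1$ for $q\le\frac12$ and $\chi(q)=0$ for $q\ge1$. For real $\tau$ define
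$$A_\tau f(q)=\int_{\mathbb R}f(q+t^2)\,e(-t\tau)\,dt.\tag{A.1}$$
These Abel-type operators preserve $\mathcal R$ and regularity. They commute with each other and with $d/dq$.

**Lemma A.2.** *$A_\tau$ is bijective on the functions in $\mathcal R$ that vanish on $[1,\infty)$, with inverse $-\pi^{-1}\frac d{dq}A_{i\tau}$. If $f\in\mathcal R$ and $A_\tau f$ is regular, then $f$ is regular.*

*Proof.* On functions vanishing on $[1,\infty)$, (A.1) makes sense for complex $\tau$. The mean value property of holomorphic functions gives
$$A_{i\tau}A_\tau f(q)=\iint f(q+t^2+s^2)\,e(-\tau(t+is))\,dt\,ds=\pi\int_q^\infty f.$$
This proves the first claim. For the second, $A_\tau(\chi f)=A_\tau f-A_\tau((1-\chi)f)$ is regular, and the inverse preserves regularity. $\square$

With $w=(w_1,w')$, use the coordinates
$$C[w]=a(w_1+\mathbf x\cdot w')^2+B[w'],\tag{A.2}$$
where $a>0$, $\mathbf x\in\mathbb R^2$, and $B$ is a positive definite $2\times2$ matrix. A lattice-invariant $W$ is $\mathbb Z^2$-periodic in $\mathbf x$. Let $W_{\mathbf m}(a,B)$ be its Fourier coefficients.

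**Lemma A.3.** *For $W\in\mathcal E$ there is a smooth function $H_W$ on $(0,\infty)^2$, linear in $W$ and with $H_W(p,\cdot)\in\mathcal R$, such that*
$$W_{\mathbf m}(a,B)=a^{-1/2}\sum_{d\mid\mathbf m}H_W\big(d^2/a,\ B[\mathbf m]/d^2\big)\qquad(\mathbf m\ne0),\tag{A.3}$$
*where $d$ runs over the positive common divisors of the entries of $\mathbf m$. Moreover,*
$$A_\tau[H_W(p,\cdot)](q)=H_{W^*}(q,\ p+\tau^2)\qquad(p,q>0,\ \tau\in\mathbb R).\tag{A.4}$$

*Proof. Step 1: the form of the coefficients.* The expression $\partial_{x_i}\partial^B_{jk}G_w$ is symmetric in $i,j,k$. By Lemma A.1 the same holds for $W$, so
$$m_i\,\partial^B_{jk}W_{\mathbf m}=m_j\,\partial^B_{ik}W_{\mathbf m}.$$
For $\mathbf m\neq0$, the symmetric matrix $\partial^BW_{\mathbf m}$ is thus a multiple of $\mathbf m\otimes\mathbf m$. The level sets of $B[\mathbf m]$ are convex, so
$$W_{\mathbf m}=a^{-1/2}u_{\mathbf m}(1/a,B[\mathbf m])$$
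with $u_{\mathbf m}$ smooth. Invariance under $w'\mapsto\gamma w'$, $\gamma\in GL_2(\mathbb Z)$, gives $u_{\gamma\mathbf m}=u_{\mathbf m}$. Hence $u_{\mathbf m}=u_g$ depends only on $g=\gcd\mathbf m$.

Consider the family
$$\begin{aligned}C[w]&=p^{-1}(w_1+xw_2+sw_3)^2+(w_2+yw_3)^2+qw_3^2,\\ C^{-1}[w]&=q^{-1}\big(w_3-yw_2+(xy-s)w_1\big)^2+(w_2-xw_1)^2+pw_1^2.\end{aligned}\tag{A.5}$$
For $q=1$, the coefficient with index $(gj,g)$ is $p^{1/2}u_g\big(p,g^2((j+y)^2+1)\big)$. For $y\in[0,1]$, this coefficient and its $y$-derivatives decay faster than every power of $j$, with constants bounded by seminorms of $W$. Thus $u_g(p,\cdot)\in\mathcal R$.

Define $H_d$ recursively by
$$u_g(p,q)=\sum_{d\mid g}H_d(d^2p,q/d^2).$$
Define $u_g^*$ and $H_d^*$ from $W^*$ in the same way. We must show that $H_d$ does not depend on $d$.

*Step 2: comparison.* After exchanging $w_1$ and $w_3$, the second line of (A.5) has the form of the first. Expand both sides of $W(C)=(p/q)^{1/2}W^*(C^{-1})$ and compare the coefficients of $e(ns)$ for $n\ge1$. We obtain
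$$\sum_m u_{\gcd(m,n)}\big(p,(m+ny)^2+n^2q\big)e(mx)=e(-nxy)\sum_k u^*_{\gcd(k,n)}\big(q,(k-nx)^2+n^2p\big)e(ky).\tag{A.6}$$
By the definition of $H_d$ and Poisson summation, the left side is
$$\sum_{dl=n}\sum_j H_d\big(d^2p,(j+ly)^2+l^2q\big)e(djx)=e(-nxy)\sum_{dl=n}\sum_j A_{j-dx}[H_d(d^2p,\cdot)](l^2q)\,e(ljy).$$
The right side is
$$e(-nxy)\sum_{dl=n}\sum_jH_l^*\big(l^2q,\ d^2p+(j-dx)^2\big)e(ljy).$$

Put
$$\delta_{d,l}(\tau)=A_\tau[H_d(d^2p,\cdot)](l^2q)-H_l^*(l^2q,d^2p+\tau^2).$$
For each positive divisor $k$ of $n$, the coefficient of $e(ky)$ gives
$$\sum_{l\mid k}\delta_{n/l,\,l}\big((k-nx)/l\big)=0\quad\text{for all }x.$$
Induction on $k$ shows that $\delta_{n/k,k}=0$. Since $n$, $p$ and $q$ are arbitrary,
$$A_\tau[H_d(p,\cdot)](q)=H_l^*(q,p+\tau^2)\quad\text{for all }d,l\ge1.$$
The right side does not contain $d$, so Fourier inversion in $\tau$ gives $H_d=H_1$. Take $H_W=H_1=u_1$. $\square$

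*Proof of Theorem 2.2.* Each function (2.7) lies in $\mathcal E$, by termwise differentiation, (2.6) and Lemma A.1. We first compute its kernel. Poisson summation in $z_1$ gives
$$S_\phi=\sum_{k\ge1}\phi(k^2a)+\frac1{2\sqrt a}\sum_{z'\ne0}\sum_{d\in\mathbb Z}A_{d/\sqrt a}\,\phi(B[z'])\,e(d\,\mathbf x\cdot z').\tag{A.7}$$
This identity, followed by (A.4) with $\tau=0$, yields
$$H_{S_\phi}(p,q)=A_{\sqrt p}\,\phi(q),\qquad H_{S^*_\psi}(p,q)=\int_{\mathbb R^2}\psi(p+|\zeta|^2)\cos(2\pi\zeta_1\sqrt q)\,d\zeta.\tag{A.8}$$

*The direct part.* Given $W\in\mathcal E$, use Lemma A.2 to define
$$\phi=\phi^W=A_1^{-1}[\chi H_W(1,\cdot)].$$
Let $H$ and $H^*$ be the kernels of $W-S_\phi$ and $(W-S_\phi)^*$. Then $H(1,\cdot)=(1-\chi)H_W(1,\cdot)$ is regular. For any $p>0$ choose $\tau,\tau'$ with $p+\tau^2=1+\tau'^2$. By (A.4),
$$A_\tau[H(p,\cdot)]=A_{\tau'}[H(1,\cdot)].$$
Lemma A.2 now shows that $H(p,\cdot)$ is regular for every $p$.

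*The reciprocal part.* It follows that $\mathbf t\mapsto H(p,|\mathbf t|^2)$ is a radial Schwartz function on $\mathbb R^2$. By (A.4), its Fourier transform at $(\tau,0)$ is $\int H^*(t^2,p+\tau^2)\,dt$. This depends only on $p+\tau^2$, and we call it $\psi(p+\tau^2)$. Since $\psi(p+|\zeta|^2)$ is a Schwartz function of $\zeta$ for every $p>0$, the function $\psi=\psi^W$ lies in $\mathcal R$. Fourier inversion and (A.8) give $H=H_{S_\psi^*}$.

*The remainder.* By (A.3), $W-S_\phi-S_\psi^*$ does not depend on $\mathbf x$. It is therefore invariant under all real shears $w_1\mapsto w_1+tw_2$. Their conjugates by permutations generate $SL_3(\mathbb R)$, so the remainder is a function of $v$. By (2.6) it equals $\alpha+\beta/v$.

*Uniqueness.* If (2.7) vanishes, the two kernels in (A.8) sum to zero. The second is smooth up to $q=0$, so $\phi$ is regular by Lemma A.2. Put $q=|\mathbf t|^2$ and take the Fourier transform in $\mathbf t\in\mathbb R^2$. This gives $\hat f(\sqrt p,\zeta)=-\psi(p+|\zeta|^2)$. Poisson summation on $F\mathbb Z^3$ determines $\alpha$ and $\beta$, and also proves the converse. $\square$

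*Proof of Theorem 2.3.* If $\phi$ is continuous and $O(q^{-\sigma/2})$, the series $S_\phi$ converges locally uniformly and satisfies (2.2) and (2.8). We prove the formula first and then existence.

*Step 1: inversion.* Let $W=S_\phi$ and $f(a)=\sum_{k\ge1}\phi(k^2a)$. Averaging over $\mathbf x$ gives
$$W_{\mathbf 0}(a,B)=f(a)+\frac1{2\sqrt a}\sum_{z'\ne0}A_0\phi(B[z']).$$
Hence $h(q)=f(q)-2f(4q)$, and so $f(q)=\sum_{j\ge0}2^jh(4^jq)$. Möbius inversion, as in [7], gives (2.9) and uniqueness.

*Step 2: existence for smooth energies.* Let $W\in\mathcal E$, put $W^{[j]}(C)=W(4^jC)$, and assume that $\{2^{\sigma j}W^{[j]}\}_{j\ge0}$ is bounded in $\mathcal E$.

For any $V\in\mathcal E$, the identity $V(C)=V^{[1]}(C/4)$ provides a second representation (2.7). By the uniqueness part of Theorem 2.2,
$$\eta^V(q)=\phi^{V^{[1]}}(q/4)-\phi^V(q)$$
is bounded, and it vanishes for $q\ge4$. For each $q$, the map $V\mapsto\eta^V(q)$ is linear and continuous, by the inverse formula in Lemma A.2. The Banach-Steinhaus theorem shows that $\sup_q|\eta^V(q)|$ is a continuous seminorm on $\mathcal E$.

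Put $\phi_j(q)=\phi^{W^{[j]}}(4^{-j}q)$. Then
$$\phi_{j+1}(q)-\phi_j(q)=\eta^{W^{[j]}}(4^{-j}q)$$
is $O(2^{-\sigma j})$ and vanishes for $q\ge4^{j+1}$. So $\phi_j$ converges uniformly to a continuous $\phi$, and $|\phi_j(q)|\le cq^{-\sigma/2}$ for $q\ge1$ and all $j$. In particular $S_{\phi_j}\to S_\phi$.

The representation of $W^{[j]}$, evaluated at $4^{-j}C$, reads
$$W=\alpha_j+\frac{\beta_j}v+S_{\phi_j}+\frac{8^j}{2v}\sum_{z\ne0}\psi^{W^{[j]}}\big(4^jC^{-1}[z]\big).\tag{A.9}$$
The function $\psi^V(1+|\zeta|^2)$ is the Fourier transform of $(1-\chi(|\mathbf t|^2))H_V(1,|\mathbf t|^2)$. By the estimates in Step 1 of Lemma A.3, $\sup_{p\ge1}p^2|\psi^V(p)|$ is thus bounded on bounded subsets of $\mathcal E$. For fixed $C$, the last term of (A.9) is therefore $O(8^j16^{-j})$.

So $W-S_\phi$ is a pointwise limit of elements of the two-dimensional space spanned by $1$ and $1/v$, and belongs to that space. It satisfies (2.8) with $\sigma>3$, hence it is zero.

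*Step 3: continuous energies.* Let $W$ be as in the theorem and satisfy (2.2). For $\omega\in C_c^\infty(\frac12,2)$ put $W^\omega(C)=\int W(tC)\,\omega(t)\,dt$. The operator $\mathcal L=\sum C_{ij}C_{kl}\partial_{ik}\partial_{jl}$ is elliptic, with symbol $\operatorname{tr}(C\Xi C\Xi)$. By (2.2),
$$\mathcal LW^\omega=\sum C_{ij}C_{kl}\partial_{ij}\partial_{kl}W^\omega=W^{(t^2\omega)''}.$$
Iterating, every $\mathcal L^NW^\omega$ is bounded locally in terms of local suprema of $|W|$. Apply interior elliptic estimates to the dilates of $W$ and use (2.8). They show that $W^\omega$ is smooth and satisfies the assumption of Step 2. Hence $W^\omega=S_{\phi_\omega}$, with $\phi_\omega$ given by (2.9) applied to $W^\omega$.

Let $\omega\ge0$ have integral one and concentrate at $t=1$. The matrices $C_{\mathbf x,1}$ and $C_{\mathbf x,4}$ lie in a fixed compact set. So the functions $h$ associated with $W^\omega$ converge locally uniformly to that of $W$, and are uniformly $O(q^{-\sigma/2})$. By (2.9), the $\phi_\omega$ converge locally uniformly to a continuous $\phi$, with a uniform bound of the same order. Dominated convergence gives $W=S_\phi$. $\square$
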